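# Finite Causality Networks With No Computable Generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causality network summarizes symbol streams by finite automata: a self-model for each stream, and a crossed automaton for each ordered pair. Chattopadhyay introduced crossed automata as generative models of causal influence. We show that these machines cannot, in general, be assembled into a generator of the streams they describe. There is a stationary mixing pair of fair coins, with a finite crossed automaton in one direction and a single-state one in the other, such that no computable process has the same machines. More generally, every computable binary tree can be compiled into one crossed automaton, with output probabilities in $\{0,\frac12,1\}$, so that realizing it between fair coins is exactly as hard as finding an infinite path in the tree. Consistency of a two-node network is therefore $\Pi^0_1$-complete, and the sets of realizations attain precisely the Medvedev degrees of effectively closed sets.

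## I. Motivation

A generative model should let us produce synthetic data with the properties it records. For a single probabilistic automaton this is immediate, since we can run it. It is less clear when several automata describe different aspects of one system.

### A. From Inferred Machines To A Joint Process

The framework of [1] attaches four machines to a stationary pair of streams $(A,B)$. Two probabilistic finite state automata describe the streams separately. A crossed automaton (XPFSA) gives the distribution of the next symbol of $B$ given the past of $A$, and a second one serves the opposite direction. The coefficients of causal dependence $\gamma^A_B,\gamma^B_A$ are computed from these machines.

Two of the four can always be run together: generate $A$ from its self-model, feed it to the crossed automaton, and draw the outputs independently. This need not reproduce the self-model of $B$. For example, let $A$ be a fair $\pm1$ coin and $\mathbf E(B_{n+1}\mid A_{\le n})=(A_n+A_{n-1})/4$. Independent draws give $\mathbf E(B_nB_{n+1})=1/16$. If $B$ is to be a fair coin, the draws must be correlated.

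The natural strengthening of [1] is a procedure that checks whether the machines are compatible and, if so, combines them into one generator. We show that both tasks are impossible.

### B. Earlier Work

Ours is a marginal problem for a stationary process on $\mathbb Z$. When marginals are prescribed on a finite window, that problem is a linear program, and every feasible instance has a Markov solution [2], [3]. Undecidability appears on $\mathbb Z^2$ [2]–[5], through tilings [6]. In the plane, Hanf and Myers constructed tile sets admitting only non-computable tilings [7], and Simpson showed that tilings attain the Medvedev degree of every nonempty effectively closed set [8]. Simpson's theorem is the model for our statement. Miller proved an analogue on $\mathbb Z$ [9], but there an arbitrary program lists the forbidden words.

Undecidability is also known for threshold questions about a given probabilistic automaton [10], [11], and about the total variation distance of two hidden Markov models [12]. These results concern explicit finite-state objects. We know of no earlier result on the consistency of crossed automata, or of a one-dimensional marginal problem with finite-state data that forces a non-computable process.

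## II. Contribution Of The Present Work

Throughout, both streams are fair coins, so both self-models have one state. We prove the following.

1. Some finite crossed automaton is realized by a mixing pair with $\gamma^B_A=0$, but by no computable process. Neither is it realized by a finite hidden Markov model, even with arbitrary real parameters.
2. Whether a crossed automaton can connect two fair coins is $\Pi^0_1$-complete.
3. The problem of finding a realization can have the Medvedev degree of any nonempty effectively closed set, and no other degree.

A fair coin contains every word, so we cannot encode computation by forbidding patterns in a stream. We use word frequencies instead. The stream $B$ carries a locally rewritten copy of a random tape carried by $A$. One compulsory rewrite creates an excess of the initial configuration of a Turing machine. Since $B$ is fair, the excess must be passed on, and the permitted rewrites pass it along a run of the machine. A halting configuration has nowhere to send it.

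There are two obstacles. Long configurations are too rare to carry a fixed excess, and a growing configuration collides with other material on the tape. We overcome both using the only probabilistic constraint that a crossed automaton imposes, namely the marginal of each single output.

The proof borrows three familiar devices: retracing a computation [13], the $2\times2$ exchange that preserves the margins of a table [14], and hiding a bit as the sum of two.

### A. Organization

Section III defines realizations and proves the upper bound. Section IV introduces an intermediate rewriting problem. Sections V and VI show that it is equivalent to finding an infinite run. Section VII encodes it in two fair coins. Section VIII gives the main theorem and its consequences, and Section IX concludes.

## III. Crossed Automata & Their Realizations

**Notation.** Processes are indexed by $\mathbb Z$. A sequence is *uniform* if its entries are independent and uniformly distributed. A *fair coin* is a uniform binary sequence. A *tree* is a nonempty prefix-closed set of binary words, and a *path* is an infinite branch.

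**Definition 1 (Synchronizable Crossed Automaton).** A binary XPFSA $G=(Q,\delta,\tilde\pi)$ has a strongly connected transition function $\delta:Q\times\{0,1\}\to Q$ on a finite set $Q$, and a rational probability $\tilde\pi(q)$ of output $1$ at each state. A word $x$ is a *reset word* if $\delta(q,x)$ does not depend on $q$. We then write $\tilde\pi(x)$ for the output probability at that state. We consider only automata that have a reset word.

The past of a fair coin almost surely contains a reset word, and so determines the state of $G$.

**Definition 2 (Realization).** $\mathcal R(G)$ is the set of laws of stationary pairs $(A,B)$ of fair coins with
$$\Pr(B_{n+1}=1\mid A_{\le n})=\tilde\pi(A_{\le n})\quad\text{a.s.}$$
The subset $\mathcal R_0(G)$ consists of the laws that also satisfy $\Pr(A_{n+1}=1\mid B_{\le n})=\frac12$ a.s.

In $\mathcal R_0(G)$, three of the four machines have a single state and $\gamma^B_A=0$.

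A law is presented by an oracle that approximates cylinder probabilities to any requested precision. It is *computable* if some such oracle is computable. Two problems are *Medvedev equivalent* if, in each direction, a single oracle algorithm turns every solution of one into a solution of the other.

**Lemma 1 (Upper Bound).** Emptiness of $\mathcal R(G)$ is semidecidable, and $\mathcal R(G)$ is Medvedev equivalent to the set of paths of a computable tree. The same holds for $\mathcal R_0(G)$.

*Proof.* By martingale convergence, a stationary law lies in $\mathcal R(G)$ exactly when, for all $r$ and $x\in\{0,1\}^r$,
$$\Pr(A_1\cdots A_r=x)=\Pr(B_1\cdots B_r=x)=2^{-r},\tag{1}$$
$$\Pr(A_1\cdots A_r=x,\ B_{r+1}=1)=2^{-r}\tilde\pi(x)\quad\text{if $x$ is a reset word}.\tag{2}$$
For $\mathcal R_0(G)$ we add
$$\Pr(B_1\cdots B_r=x,\ A_{r+1}=1)=2^{-r-1}.\tag{3}$$

Let $\mathcal P_n$ be the rational polytope of distributions on $n$ consecutive symbol pairs whose two $(n-1)$-marginals agree and which satisfy the identities that fit in the window. By compactness, a realization exists exactly when every $\mathcal P_n$ is nonempty. This proves the first claim.

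For the second, let a node of depth $n$ assign, for each $i\le n$, a multiple of $2^{-i}$ in $[0,1]$ to every cylinder of length at most $i$. Keep the node if one point of $\mathcal P_n$ matches all these values to their respective precisions $2^{-i}$. The resulting tree is decidable and has computably bounded branching, so it can be recoded in binary. Each path presents a realization, and rounding any presentation of a realization gives a path. ∎

## IV. Rewriting A Random Tape

Fix a program that decides membership in a tree $T$.

### A. The Machine

The *plain* symbols are $\triangleright$, $\triangleleft$, and finitely many work letters, including a blank $\mathsf b$. A *headed* symbol is a pair $(a,q)$ of a plain symbol and a state. The symbols $a$ and $(a,q)$ have type *left*, *right* or *inner* according as $a$ is $\triangleright$, $\triangleleft$ or a work letter. A further symbol $\#$ has no type.

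**Definition 3 (Configurations & Rules).** A *configuration* is a word consisting of a left symbol, some inner symbols and a right symbol, exactly one of which is headed. The head is *home* if it is on the last cell.

An *ordinary rule* rewrites two adjacent symbols, the first left or inner and the second inner or right. It preserves both types and has exactly one head on each side.

An *extension rule* has the form $\#(\triangleright,q)\to(\triangleright,r)\,\mathsf b$. It acts on a configuration $w$ by rewriting $\#w$.

Any nondeterministic one-tape Turing machine can be written in this form. We proceed in four steps.

*1) Search.* Take a machine with initial configuration $w_0=\triangleright\,\mathsf b\,\mathsf b\,(\triangleleft,q_0)$ that keeps a word $x$, initially empty, on a separate track. In each round it appends a guessed bit to $x$, decides whether $x\in T$, and halts if not. Its infinite runs correspond computably to the paths of $T$. No run repeats a configuration, because $x$ grows and the computation between guesses is deterministic and terminates.

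*2) Tolls.* Let $m\ge2$ be an integer chosen below. Before each extension, make the head walk home, perform $m$ *toll steps* separated by ordinary idle steps, and walk back.

A toll step has the form $a(\triangleleft,p)\to a(\triangleleft,p^+)$, with $a$ a work letter. Here $p$ is a new *toll state*, and $p^+$ is a new non-toll state belonging to $p$. Toll steps are the only way to leave $p$ or to enter $p^+$. **They are not counted as rules.**

The new states remember the calling state, so runs still have no repetitions. Call this machine $M$.

*3) Additional rules.* Add a state $p'$ for each toll state $p$, and a state $\bar q$ for each state $q$ of $M$. Let $w'$ and $\bar w$ denote the word $w$ with its state primed or barred. Add the following rules:

- $a(\triangleleft,p)\to a(\triangleleft,p')$ for every toll state $p$ and work letter $a$;
- the *mirror rule* $\bar\sigma\to\bar\rho$ for every rule or toll step $\rho\to\sigma$ of $M$;
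- the *source rule* $\mathsf b(\triangleleft,\bar q_0)\to\mathsf b(\triangleleft,q_0)$.

No rule has a primed state on its left side.

*4) Coding.* There are $O(m)$ symbols. Choose $m$ so that they fit in $\Gamma=\mathbb F_2^m$. Identify them with distinct vectors so that, for each toll state $p$, there is a $z_p$ with
$$(\triangleleft,p)=z_p,\quad(\triangleleft,p^+)=z_p+e_1,\quad(\triangleleft,\bar p)=z_p+e_2,\quad(\triangleleft,p')=z_p+e_1+e_2.\tag{4}$$
These four symbols form the *square* of $p$. Unused vectors have no type.

### B. Operations & Switchings

**Definition 4 (Operations).** An operation $o$ has an applicability condition on a pair $(\alpha,\beta)\in\Gamma^2$ and two vectors $u^{o,1},u^{o,2}\in\Gamma^2$. The operations are:

| Operation | Applicable when | $u^{o,1}$ | $u^{o,2}$ |
|---|---|---|---|
| each rule $\rho\to\sigma$ | $(\alpha,\beta)=\rho$ | $\rho+\sigma$ | $\rho+\sigma$ |
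| eraser $E_v$, for $v\in\Gamma\setminus\{0\}$ | $\beta=\triangleright$ | $(v,0)$ | $(0,0)$ |
| splitter | $\beta$ lies in a square | $(0,e_1)$ | $(0,e_2)$ |

Name the operations by distinct nonzero elements of a finite $\mathbb F_2$-vector space $\Lambda$, and put $\kappa=|\Lambda|^{-2}$.

Consider a tape $V\in\Gamma^{\mathbb Z}$ and a control sequence $P\in\Lambda^{\mathbb Z}$. Operation $o$ is *selected* at site $t$ if $P_t=o$ and $P_{t-1}=0$. It is *offered* if it is also applicable to $(V_t,V_{t+1})$. Its *window* is $\{t,t+1\}$. Selected sites are never adjacent, so their windows are disjoint.

An offer of the source rule at $t$ is *compulsory* if
$$V_{t-2}\cdots V_{t+2}=\bar w_0\#\quad\text{and}\quad P_{t+2}=0.$$

Each operation has two binary *switches* $\Delta^o_t=(\Delta_t^{o,1},\Delta_t^{o,2})$ at each site. Setting $\Delta_t^{o,i}=1$ adds $u^{o,i}$ to the window. The rewritten tape is $W=V+D\Delta$, where $D$ is the linear map
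$$(D\Delta)_t=\sum_{o,i}\left(\Delta_t^{o,i}\,u^{o,i}_1+\Delta_{t-1}^{o,i}\,u^{o,i}_2\right).$$

**Definition 5 (Switching).** A *switching* is a random triple $(V,P,\Delta)$ satisfying the following.

- **(S1)** $(V,P)$ is uniform.
- **(S2)** Almost surely, $\Delta^o_t=(0,0)$ if $o$ is not offered at $t$, and $\Delta^o_t=(1,0)$ if the offer is compulsory. All other switches are called *free*.
- **(S3)** Each free switch at $t$, taken singly, is fair given $(V_{\le t+2},P_{\le t+2})$.
- **(S4)** $W$ is uniform.

A rule is executed exactly when its two switches differ. Thus (S3) does not restrict how often an optional rule is executed, but it does restrict erasers and splitters.

## V. From Switchings To Infinite Runs

Fix a switching. Let $V^*$ be the left-infinite word $V_{\le0}$, with its last symbol replaced by $W_0$ if an eraser is offered at $0$. Let $\mathcal S$ be the event that the splitter is offered at $-1$.

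**Lemma 2 (Erasure Is Neutral).** $V^*$ is uniform.

*Proof.* Which eraser, if any, is offered at $0$ depends only on $(P_{-1},P_0,V_1)$. This triple is independent of $V_{\le0}$. If $E_v$ is offered, then $W_0=V_0+\Delta_0^{E_v,1}v$, and by (S3) this switch is conditionally independent of $V_{\le0}$. So $V^*$ is uniform in each case. ∎

**Lemma 3 (Locality).** Suppose $V^*$ ends with a configuration $w$.

1. If $\mathcal S$ fails, $W_{\le0}$ ends with $w$ or with a configuration obtained from $w$ by one rule.
2. If $\mathcal S$ holds, then $V^*=V_{\le0}$, and $W_{\le0}$ ends with $w$ with its last symbol replaced by a member of the same square.

*Proof.* Let $w$ occupy $[l,0]$. Consider an operation offered at a site $s$ that can alter one of these cells. Unless it is an eraser at $0$, the words $V$ and $V^*$ agree on the nonpositive cells of its window.

An eraser alters only cell $s$ and needs $V_{s+1}=\triangleright$. Hence $s=0$, and its effect is already included in $V^*$. A splitter alters only cell $s+1$, which must have right type. Hence $s=-1$.

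The left side of a rule never begins with a right symbol, so a rule has $s\ne0$. If $s=l-1$, its second symbol has left type, so it is an extension rule. Otherwise its window lies inside $w$.

The window of any such rule or splitter contains the head of $w$. Selected windows are disjoint, so there is at most one such operation, and nothing else alters its window. Both claims follow. ∎

For distinct configurations $w,\tilde w$, put
$$F(w,\tilde w)=\Pr(\mathcal S\text{ fails},\ V^*\text{ ends with }w,\ W_{\le0}\text{ ends with }\tilde w).$$
Let $\operatorname{out}(w)=\sum_{\tilde w\ne w}F(w,\tilde w)$ and $\operatorname{in}(w)=\sum_{\tilde w\ne w}F(\tilde w,w)$.

**Lemma 4 (Balance).** There is a real function $g$ on configurations such that
$$\operatorname{out}(w)\ge\operatorname{in}(w)+g(w).\tag{5}$$
It vanishes unless the last symbol of $w$ lies in a square. If $w=x(\triangleleft,p)$ with $p$ a toll state, and $w^+=x(\triangleleft,p^+)$, then
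$$g(w)=g(w')=-g(w^+).\tag{6}$$

*Proof.* Let $w=xz$ with $z$ in a square $Z$. Let $\mathcal E$ be the event that $\mathcal S$ holds, $V_{<0}$ ends with $x$, and $V_0\in Z$. Define
$$g(xz)=\Pr(\mathcal E,\ W_0=z)-\tfrac14\Pr(\mathcal E).$$
Put $g=0$ on all other configurations.

By (S3), each of the first two coordinates of $W_0$ is fair given $\mathcal E$. The four values $g(xz)$, $z\in Z$, therefore form a $2\times2$ table with zero row and column sums. With (4), this gives (6).

By Lemma 2 and (S4), the words $W_{\le0}$ and $V^*$ end with $w$ with equal probability. Split the difference of these two probabilities according to $\mathcal S$. By Lemma 3, the part outside $\mathcal S$ is at least $\operatorname{in}(w)-\operatorname{out}(w)$, and the part inside $\mathcal S$ is at least $g(w)$. This gives (5). ∎

**Lemma 5 (Switching To Run).** An infinite run of $M$ can be computed from an enumeration of the cylinder events of $(V,P,\Delta)$ that have positive probability.

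*Proof.* We maintain the following invariant for the current configuration $w$. If its state has the form $p^+$, then $g(w)>0$. Otherwise $\operatorname{in}(w)>0$. The invariant holds at $w_0$, because a compulsory offer at $-1$ has positive probability.

Suppose the state of $w$ is not a toll state. Then (5) gives $\operatorname{out}(w)>0$. By Lemma 3, $F(w,\tilde w)>0$ for some successor $\tilde w$ under a rule of $M$. Each value of $F$ is the probability of an event involving finitely many coordinates, so we can search for such a successor. It satisfies the invariant, since no rule enters a state $p^+$.

Suppose instead that $w=x(\triangleleft,p)$ with $p$ a toll state. The only rule applicable to $w$ leads to $w'$, and no rule applies to $w'$. Applying (5) and (6) at $w$ and at $w'$ gives
$$\operatorname{in}(w)-g(w^+)\ \le\ F(w,w')\ \le\ \operatorname{in}(w')\ \le\ g(w^+).$$
Hence $g(w^+)\ge\frac12\operatorname{in}(w)>0$, and we continue with $w^+$. ∎

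## VI. From Infinite Runs To Switchings

Fix an infinite run $w_0,w_1,\dots$ of $M$. We send a flow along the run, turning half of it back at each toll. The returning flow passes through the barred configurations and feeds the source rule.

### A. A Circulation On Words

Suppose that step $k$, from $w_k$ to $w_{k+1}$, is an extension. Let $j<k$ be the last earlier index at which the head is home. We call $[j,k]$ an *approach*. Approaches are disjoint and non-adjacent, and contain no toll steps.

Put $\varphi_0=\kappa|\Gamma|^{-5}$. Let $\varphi_{i+1}=\varphi_i/2$ if step $i$ is a toll step, and $\varphi_{i+1}=\varphi_i$ otherwise. Define
$$a_i=\varphi_i\,|\Gamma|^{|w_i|+1}/\kappa.$$
Each approach is preceded by its own $m$ tolls, and $|\Gamma|=2^m$. Therefore
$$a_i\le1\ \text{ for all }i,\qquad a_i\le|\Gamma|^{-1}\ \text{ for $i$ in an approach}.\tag{7}$$

**Definition 6 (Moves).** A move $e$ replaces an *initial pattern* by a *final pattern* of the same length $\ell(e)$. It has a *flux* $J(e)$. The moves are as follows.

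- **(M1)** $\bar w_0\#\to w_0\#$, with flux $\varphi_0$.
- **(M2)** For each $i$, the moves $w_i\#\to w_{i+1}\#$ and $\bar w_{i+1}\#\to\bar w_i\#$, each with flux $\varphi_{i+1}$. If $i$ lies in an approach $[j,k]$, then in these two moves we prefix $\#$ to $w_i$ and $\bar w_i$. If also $i<k$, we prefix it to $w_{i+1}$ and $\bar w_{i+1}$.
- **(M3)** For each toll step $i$, the moves $w_i\#\to w_i'\#$ and $w_i'\#\to\bar w_i\#$, each with flux $\varphi_{i+1}$.
- **(M4)** For each approach $[j,k]$ and each $c\in\Gamma\setminus\{\#\}$, the moves $cw_j\#\to\#w_j\#$ and $\#\bar w_j\#\to c\bar w_j\#$, each with flux $\varphi_j/|\Gamma|$.

The *weight* of $e$ is $\theta(e)=J(e)|\Gamma|^{\ell(e)}/\kappa$.

Each move adds the vector $u^{o,1}$ of a designated applicable operation $o$, in a window that lies within the pattern and avoids its last cell. By (4), this operation is the splitter for forward toll steps and for $w_i'\#\to\bar w_i\#$. It is an eraser in (M4), and a rule in all other cases. The move (M1) has weight $1$.

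**Lemma 6 (Capacity & Conservation).** Fix $h\in\mathbb Z$.

1. On any tape, the moves whose initial patterns end at cell $h+1$ have total weight at most $1$.
2. Let $K_h$ be the Markov kernel that executes each such move $e$ with probability $\kappa\theta(e)$, and otherwise does nothing. Then $K_h$ preserves the uniform measure $\nu$ on $\Gamma^{\mathbb Z}$.

*Proof.* 1) At most one configuration ends at $h$, and the configurations $w_i,w_i',\bar w_i$ are all distinct. Let $i$ be the index of the one that ends at $h$, if there is one.

If $i$ is in no approach, the total weight is at most $a_i$. If $j<i\le k$ for an approach $[j,k]$, there is at most one move, of weight $|\Gamma|a_i$.

At $w_j$ there is one move, of weight $a_j$ or $|\Gamma|a_j$ according to the preceding symbol. At $\bar w_j$ there is one move (M2) and at most $|\Gamma|-1$ moves (M4), each of weight $a_j$. In every case (7) gives the bound.

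2) Let $\nu_x$ be $\nu$ conditioned on the pattern $x$ ending at $h+1$. Then
$$\nu K_h-\nu=\sum_{e:\,x\to y}J(e)\,(\nu_y-\nu_x).$$
The sum converges absolutely, since part 1 gives $\sum_eJ(e)\le\kappa$. We have
$$|\Gamma|^{-1}\sum_{c\ne\#}(\nu_{\#x}-\nu_{cx})=\nu_{\#x}-\nu_x.$$
So the moves (M4) contribute the same as a flux $\varphi_j$ from $w_j\#$ to $\#w_j\#$, together with a flux $\varphi_j$ from $\#\bar w_j\#$ to $\bar w_j\#$.

After this substitution, every remaining pattern built on $w_i$ or $\bar w_i$ has inflow and outflow $\varphi_i$. At a toll this uses $\varphi_i=2\varphi_{i+1}$. Each $w_i'\#$ has inflow and outflow $\varphi_{i+1}$. The sum vanishes. ∎

### B. Executing All Moves At Once

Take independent uniform sequences $\tilde V\in\Gamma^{\mathbb Z}$, $P\in\Lambda^{\mathbb Z}$, $\zeta\in(\mathbb F_2^2)^{\mathbb Z}$ and $U\in[0,1]^{\mathbb Z}$.

For each $h$, consider the moves whose initial patterns end at $h+1$ in $\tilde V$. Assign them disjoint subintervals of $[0,1]$ of lengths $\theta(e)$, in a fixed computable order. A move is *performed* if $U_h$ lies in its interval and its operation is selected at its site. Let $I_t$ indicate that a move is performed at site $t$. Let $W$ be $\tilde V$ with all performed moves executed.

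**Lemma 7 (Uniform Output).** $W$ is well defined and uniform.

*Proof.* Suppose a configuration occupies $[l,h]$ in $\tilde V$ and is followed by $\#$. Its moves use sites in $[l-1,h-1]$ and alter only cells in $[l-1,h]$. Given $\tilde V$, the choice of move depends only on $U_h$ and $P_{l-2},\dots,P_{h-1}$.

Any later configuration begins at $h+2$ or beyond, so these ranges are disjoint for different configurations. Thus each cell is altered at most once. Given $\tilde V$, the choices at different $h$ are independent and have the probabilities prescribed by $K_h$.

Execute the performed moves with $|h|\le n$ in increasing order of $h$. We claim that, when the turn of $h$ comes, the current tape and $\tilde V$ have the same initial patterns ending at $h+1$.

This is clear if nothing has been executed. Otherwise let $h'<h$ be the last index at which a move was executed. The two tapes agree from cell $h'+1$ onward, and that cell holds $\#$. In either tape, a configuration ending at $h$ must begin at $h'+2$ or beyond. A pattern reaches at most one cell further left. This proves the claim.

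The resulting tape therefore has law $\nu K_{-n}\cdots K_n=\nu$. As $n\to\infty$, it converges cell by cell to $W$. ∎

We now define $V$ and $\Delta$. Wherever an eraser or splitter $o$ is offered at a site $t$ in $(\tilde V,P)$, add $\zeta_t^1u^{o,1}+\zeta_t^2u^{o,2}$ to its window. Call the resulting tape $V$.

These additions preserve applicability, so $(V,P)$ and $(\tilde V,P)$ have the same offers. For fixed $(P,\zeta)$, the map $\tilde V\mapsto V$ is an involution acting on disjoint windows. Hence $V,P,\zeta,U$ are again independent and uniform. Set
$$\Delta_t^o=\begin{cases}(0,0)&o\text{ is not offered at }t,\\ (I_t,0)&\text{the offer is compulsory in }(V,P),\\ (\zeta_t^1+I_t,\ \zeta_t^1)&o\text{ is any other offered rule},\\ (\zeta_t^1+I_t,\ \zeta_t^2)&o\text{ is an offered eraser or splitter}.\end{cases}$$
The terms involving $\zeta$ cancel in $V+D\Delta$, so $V+D\Delta=W$.

**Lemma 8 (Run To Switching).** The triple $(V,P,\Delta)$ is a switching. The map $(V,P,\zeta,U)\mapsto\Delta$ commutes with the shift. Given the run, each $\Delta_t$ is almost surely computed from finitely many input bits.

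*Proof.* We have established (S1) and (S4).

*(S2).* Suppose the offer at $t$ is compulsory. None of the five symbols of $\bar w_0\#$ lies in a square, so no splitter alters them. No eraser is offered at $t-2,\dots,t+1$, because the following symbol is not $\triangleright$. None is offered at $t+2$, because $P_{t+2}=0$. Hence $\tilde V$ also reads $\bar w_0\#$ on these cells. The move (M1) has weight $1$ and its operation is selected, so $I_t=1$.

*(S3).* If a rule is selected at $t$, neither $V$ nor $I_t$ depends on $\zeta_t$, so its free switches are fair. The second switch of an eraser or splitter is fair because $\zeta$ is independent of $(V,P)$.

It remains to treat $\zeta_t^1+I_t$ when an eraser or splitter is offered at $t$. Let $\mathcal F$ be generated by
$$P,\qquad(\zeta_s)_{s\ne t},\qquad(V_t,V_{t+1}),\qquad(\tilde V_s)_{s\le t+3,\ s\notin\{t,t+1\}}.$$
Since selected windows are disjoint, these data determine $V_{\le t+2}$. Given $\mathcal F$, the variables $\zeta_t$, $\tilde V_{>t+3}$ and $U$ are independent and uniform. It therefore suffices to show that $\Pr(I_t=1\mid\mathcal F,\zeta_t^1)$ does not depend on $\zeta_t^1$.

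For the splitter, a move at $t$ has initial pattern $x(\triangleleft,p)\#$ or $x(\triangleleft,p')\#$, ending at $t+2$. The data $\mathcal F$ determine the square and all cells of the pattern except $t+1$. Either neither move exists, or both exist and have the same weight $\theta$. By (4), for each value of $\zeta_t^1$, exactly one value of $\zeta_t^2$ puts $\tilde V_{t+1}$ in $\{(\triangleleft,p),(\triangleleft,p')\}$. So the probability is $0$ for both values of $\zeta^1_t$, or $\theta/2$ for both.

For $E_v$, the bit $\zeta_t^1$ chooses $\tilde V_t$ from $\{V_t,V_t+v\}$. No move is possible unless this pair is $\{c,\#\}$ for some $c$. In that case the possible initial patterns are $cw_j\#$ for one choice and $\#\bar w_j\#$ for the other, where $j$ ranges over the beginnings of approaches. Both moves have weight $a_j$.

The words $w_j$ and $\bar w_j$ have length at least four and differ only in their last symbol. So for either choice the probability is
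$$\sum_j a_j\,|\Gamma|^{-(|w_j|-2)},$$
summed over those $j$ for which $w_j$ begins with $\tilde V_{t+1}\tilde V_{t+2}\tilde V_{t+3}$. This proves (S3).

*Computation.* The construction commutes with the shift. To compute $I_t$, find the configuration $[l,h]$, if any, with $l-1\le t\le h-1$. This search ends almost surely.

To list its moves, follow the run until the tape is longer than this configuration. That eventually happens, because lengths never decrease and configurations never repeat. Finitely many digits of $U_h$ almost surely decide which move is chosen. The remaining ingredients of $\Delta_t$ are local. ∎

## VII. Encoding In Two Fair Coins

### A. Frames

Let $\xi_t$ be a vector with one bit for each switch at site $t$. Define
$$X_t=(V_{t+2},P_{t+2},\xi_t),\qquad Y_t=(y_t,\eta_t),\qquad y=V+D\xi,\qquad\eta=\xi+\Delta.\tag{8}$$
Then $W=y+D\eta$. The vectors $X_{t-4},\dots,X_t$ determine $y_t$ and determine which switches at $t$ are free. Under (S2), they also determine the bits of $\eta_t$ at all other switches. Let $X_t$ have $d$ bits and $Y_t$ have $d'$ bits, and put $L=2d+d'$.

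We cut a binary stream into frames using a *parser* with states $0,\dots,L$. In the *idle* state $0$, it stays idle on input $0$ and goes to state $L$ on input $1$. From a state $i>0$ it goes to $i-1$ on either input. A *frame* is a $1$ read in the idle state, followed by its $L$ *payload* symbols.

The word $0^L$ resets the parser. A fair coin therefore determines its sequence of parser states, which we call its *skeleton*. Payload symbols do not affect the parser, so they are uniform and independent of the skeleton. Conversely, filling the skeleton of a fair coin with independent uniform payloads produces a fair coin.

In frame $t$ of $A$, we read $X_t$ by adding the first $2d$ payload symbols in consecutive pairs, modulo $2$. In frame $t$ of $B$, we read $Y_t$ from the last $d'$ payload symbols.

**Definition 7 (The Automaton $G_T$).** After reading $A_n$, the automaton prescribes $B_{n+1}$ as follows.

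1. If $A_n$ was read in the idle state, then $B_{n+1}=A_n$.
2. If $A_n$ is one of the first $2d$ payload symbols, the output probability is $\frac12$.
3. If $A_n$ is payload symbol $2d+i$ of frame $t$, the output stands for bit $i$ of $Y_t$. Its probability is $\frac12$ if that bit belongs to a free switch. Otherwise it takes the value required by (8) and (S2).

The automaton needs to remember only its parser state, its last parser transition and the five most recent frames. The word $0^L$ followed by five complete frames is a reset word. Keeping only the states reachable after this word makes $G_T$ strongly connected.

### B. Realizations & Switchings

**Lemma 9 (Realization To Switching).** Every law in $\mathcal R(G_T)$ induces a switching. Its cylinder events of positive probability can be enumerated from any presentation of the law.

*Proof.* Almost surely, $0^{2L}$ occurs in $A$ arbitrarily far in the past. The last $L$ of these zeros are read in the idle state and copied to $B$, where they reset its parser. From then on, clause 1 of Definition 7 keeps the parsers aligned. So the skeleton of $B$ is that of $A$, delayed by one step.

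Condition on a frame of $A$ beginning at time $0$. Equivalently, a frame of $B$ begins at time $1$. Number these frames $0$. Since both streams are fair coins, each of $X$ and $Y$ is uniform. The sequence $(X_t,Y_t)$ is stationary, because the first-return map preserves the conditioned measure.

Read $V,P,\xi,y,\eta$ from $X$ and $Y$, and put $\Delta=\eta+\xi$. Condition (S1) holds. Clause 3 gives (S2) and $y=V+D\xi$. Hence $W=y+D\eta$, which is uniform because $y$ is uniform and independent of $\eta$.

When a free bit of $\eta_0$ is emitted, the past of $A$ determines both $X_{\le0}$ and the conditioning event. Clause 3 therefore gives (S3) at site $0$, and stationarity gives it at every site.

Finally, intersect any cylinder event of $(V,P,\Delta)$ with the conditioning event. Up to a null set, the result is an effectively enumerable union of cylinders of $(A,B)$: use windows in which $A$ contains $0^L$ before all the relevant frames. Its probability is positive exactly when one of these cylinders has positive probability, and this is semidecidable from the presentation. ∎

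**Lemma 10 (Run To Realization).** From an infinite run of $M$ one can compute a law in $\mathcal R_0(G_T)$ that is a factor of an i.i.d. process.

*Proof.* Let $A$ be a fair coin, and attach independent auxiliary randomness to each time step. The frames of $A$ supply $V,P,\xi$. Take $\zeta_t$ and $U_t$ from the auxiliary randomness at the start of frame $t$. Construct $\Delta$ by Lemma 8 and $Y$ by (8).

Give $B$ the skeleton of $A$ delayed by one step. Fill its frame $t$ with $2d$ fresh fair bits followed by $Y_t$.

The construction commutes with renumbering the frames. Hence $(A,B)$ is a stationary factor of an i.i.d. process. Given the run, every finite window has an almost surely halting sampler, so its distribution is computable from the run.

For the remaining checks, fix a time $n$ and give number $0$ to the last frame of $A$ begun by time $n$. With this numbering, the payloads and auxiliary variables are independent of the skeleton.

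*$B$ is a fair coin.* The sequence $\xi$ is independent of $(V,P,\Delta)$. So $\eta$ is uniform and independent of $W$. By (S4), $Y=(W+D\eta,\eta)$ is uniform. Thus the payloads of $B$ are uniform and independent of its skeleton.

*The forward machine is $G_T$.* Only the free bits of $\eta_0$ need checking. When such a bit is emitted, the past of $A$ consists of $X_{\le0}$ and data independent of $(X,\Delta)$. These data are part of the skeleton, the first bit of each pair, and the unused payload bits. By (S3) and the independence of $\xi$, the emitted bit is conditionally fair.

*The reverse machine has one state.* Condition on the skeleton up to the state in which $A_{n+1}$ is read, and on all payloads of $B$. These data determine $B_{\le n}$.

If that state is idle, then $A_{n+1}$ is the next step of the skeleton, and is fair. Otherwise $A_{n+1}$ is an unused payload bit or one member of a pair. Such a bit is independent of the skeleton, the entire sequence $X$ and the auxiliary randomness, taken together. So it is again fair. ∎

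## VIII. Limits Of Joint Generative Models

**Theorem 1 (Universality Of Crossed Automata).** From a program deciding a tree $T$, one can compute a synchronizable binary XPFSA $G_T$, with output probabilities in $\{0,\frac12,1\}$, and two oracle algorithms with the following properties.

1. From any law in $\mathcal R(G_T)$, the first computes a path of $T$.
2. From any path of $T$, the second computes a law in $\mathcal R_0(G_T)$. This law is a factor of an i.i.d. process, and hence is mixing.

Consequently, the Medvedev degrees of the nonempty sets $\mathcal R(G)$ are exactly those of the nonempty effectively closed subsets of $\{0,1\}^{\mathbb N}$. The same holds for $\mathcal R_0(G)$.

*Proof.* Paths of $T$ correspond computably to infinite runs of $M$. Statement 1 follows from Lemmas 9 and 5, and statement 2 from Lemma 10. Effectively closed sets are precisely the path sets of computable trees. Lemma 1 shows that no other degree occurs. ∎

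**Corollary 1 (To Theorem 1: Undecidable Consistency).** Each of the properties $\mathcal R(G)\ne\varnothing$ and $\mathcal R_0(G)\ne\varnothing$ is $\Pi^0_1$-complete.

*Proof.* Membership follows from Lemma 1. For hardness, take any program, and let $T$ contain the empty word and all $x$ such that the program has not halted within $|x|$ steps. By Theorem 1, both properties hold for $G_T$ if the program never halts, and both fail otherwise. ∎

**Corollary 2 (To Theorem 1: No Generator).** There is a fixed $G$ such that $\mathcal R_0(G)$ contains a mixing law, and yet:

1. No law in $\mathcal R(G)$ is computable.
2. No finite hidden Markov model, with any real parameters, has its law in $\mathcal R(G)$.
3. No algorithm, given a rational-valued function $f$ of finitely many symbols, approximates $\max_{\mu\in\mathcal R(G)}\mathbf E_\mu f$ to arbitrary precision.

*Proof.* Kleene constructed an infinite computable tree $T$ with no computable path [15]. Take $G=G_T$. Theorem 1 gives the mixing law and statement 1.

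For statement 2, fix a number of hidden states. Treat the labeled transition probabilities and a stationary distribution as unknowns. Identities (1) and (2) are polynomial equations over $\mathbb Q$ in these unknowns, and by Hilbert's basis theorem finitely many of them suffice. The admissible parameters thus form a semialgebraic set over $\mathbb Q$. If nonempty, it contains a real algebraic point by Tarski's transfer principle. That point would give a computable law.

For statement 3, embed the compact convex set $\mathcal R(G)$ in the Hilbert cube by its cylinder probabilities. The proposed algorithm computes the support function of every finite-dimensional projection. By convexity, it then approximates each projection in Hausdorff distance.

We could therefore compute finite sets $N_n$ of rational points within Hausdorff distance $2^{-n}$ of $\mathcal R(G)$. Choose successive points $x_n\in N_n$ with $\operatorname{dist}(x_n,x_{n+1})<2^{1-n}$. They converge effectively to a member of $\mathcal R(G)$, contradicting statement 1. ∎

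These obstructions use only three machines, namely the two self-models and one crossed automaton. With just the self-model of $A$ and the crossed automaton, the independent draws of Section I give a finite-state generator.

The requirement of an exact match is also necessary, as the standard block construction shows (compare [5]).

**Lemma 11 (Approximate Generators).** If $\mathcal R_0(G)\ne\varnothing$, then for each rational $\epsilon>0$ one can compute an ergodic finite-state pair of fair coins with a single-state reverse machine and
$$\mathbf E\left|\Pr(B_1=1\mid A_{\le0})-\tilde\pi(A_{\le0})\right|\le\epsilon.$$

*Proof.* Choose a rational point of the polytope $\mathcal P_n$ for $\mathcal R_0(G)$. Concatenate independent blocks with this distribution, using a uniformly random phase. This gives an ergodic finite-state process.

Given the phase, both streams are fair coins by (1), and the reverse condition holds by (3). By (2), the forward condition holds given the phase whenever the block containing time $1$ has an $A$-reset word before that time. The probability of the exceptional event bounds the displayed error, and it tends to zero computably as $n\to\infty$. ∎

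## IX. Conclusion

The machines of a causality network cannot in general be tested for consistency or combined into an exact generator. This holds with two binary streams, exact rational parameters, and three of the four machines reduced to a single state. Theorem 1 and Lemma 1 determine the degree of this obstruction exactly. Approximate generators exist at every accuracy, but for the automaton of Corollary 2 no computable sequence of them converges effectively to an exact one.

These results concern the assembly of the machines, and leave their use for one-step prediction intact. Our automata have deterministic outputs at some states and share output distributions among many states. We do not know whether the same obstruction occurs when all output probabilities are distinct and lie strictly between $0$ and $1$.
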